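\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pspace}{\textsc{PSPACE}\xspace}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Halt}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sequential motion planning is undecidable for unit squares among polygons and for congruent discs among circular arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{sequential motion planning}, a group of robots must reach a target configuration in finitely many moves, and only one robot may move at a time.
We consider robots that translate in the plane and may touch each other and the obstacles.
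We prove that the problem is undecidable for unit squares in a polygonal domain with holes, and for congruent discs amidst obstacles bounded by line segments and circular arcs.
The domain, the number of robots, and the target can all be fixed.
We deduce that it is undecidable whether a set of simple polygons in the plane can be taken apart by translating one polygon at a time.
In contrast, we show that sequential motion planning for discs in a polygonal domain is in \pspace.
\end{abstract}

\section{Introduction}
The multi-robot motion planning problem asks whether a set of robots can get from one configuration to another without collisions.
It comes with two natural rules of motion.
Under the \emph{simultaneous} rule, any number of robots may move at once.
Under the \emph{sequential} rule, a schedule is a finite list of moves, in each of which one robot slides while the others wait.
This is how sliding block puzzles and coin puzzles are played.

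The choice of rule often makes no difference, and hardness proofs commonly rearrange a simultaneous schedule so that the important robots move one after another.
In this paper we show that the choice can decide whether the problem has an algorithm at all.
The reason is a closed ring of robots, each pressing against the next, that can turn as a whole although no single member can move.
Under the sequential rule such a ring stores a real number exactly.
Four rings that are locked and unlocked in turn make an unbounded counter.

\subparagraph{Related work.}
Hopcroft et al.~\cite{HSS} prove that motion planning for rectangles in a box is \pspace-hard.
The same lower bound holds for dominoes in a box~\cite{HD} and for unit squares among polygonal obstacles~\cite{SH}.
Brocken et al.~\cite{Brocken} prove it for discs of two sizes, first among obstacles with circular arcs and then, by approximating the arcs, in a polygonal domain.
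They suggest that small differences in the shape of the robots may strongly affect the complexity.
Abrahamsen et al.~\cite{Abrahamsen} have since shown \pspace-hardness for unit discs in a polygon with holes and for unit squares in a simple polygon.
Under the simultaneous rule these bounds are tight, because the problem asks for a path in a semialgebraic set~\cite{Canny88,Canny93}.

That upper bound does not apply to the sequential rule.
Work on this rule has concentrated on the number of moves~\cite{BDP,DJ}, and on schedules with a constant number of moves per robot~\cite{Horst}.
Decidability was taken up in 1984 by Chazelle et al.~\cite{COSW} for the \emph{separation} puzzle, in which pieces lying in the plane must be taken apart.
They show that it is decidable for rectilinear pieces and rectilinear moves.
For general simple polygons, algorithms are known when there are two pieces~\cite{PSS} and when every piece is translated once~\cite{DS}.

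Related problems in manipulation planning have been shown decidable under controllability hypotheses~\cite{VLM,VR}.
The closest undecidability results that we know of use richer models.
Vega-Brown and Roy~\cite{VR} allow actions defined by arbitrary semialgebraic constraints, and Reif and Sun~\cite{RS} use three-dimensional mechanisms with friction.

\subparagraph{Contribution.}
We prove three results for translating robots that are allowed to touch.
First, sequential motion planning is undecidable for unit squares in a fixed polygonal domain with holes, and for congruent discs in a fixed domain bounded by segments and circular arcs (Theorem~\ref{thm:main}).
For every constant $h$, the same holds when $h$ robots may move at a time.
Second, separation is undecidable for general simple polygons translated one at a time (Theorem~\ref{thm:sep}), so the result of Chazelle et al.\ does not extend to them.
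Third, moving discs one at a time in a polygonal domain is in \pspace (Theorem~\ref{thm:pspace}).
Thus, in a polygonal domain the shape of the robots decides whether the problem is decidable, and for discs the presence of circular arcs does.

Section~\ref{sec:prelim} defines the problems and an intermediate model of computation.
Section~\ref{sec:reduction} builds that model from squares and from discs.
Section~\ref{sec:sep} treats separation, and Section~\ref{sec:pspace} gives the upper bound.

\section{Problem statement and preliminaries}\label{sec:prelim}

A \emph{domain} is a compact connected region bounded by finitely many line segments and circular arcs.
It is \emph{polygonal} if there are no arcs, and it may have holes.
Robots translate, and the position of a robot is its center.
A configuration is \emph{valid} if the robots lie in the domain and have disjoint interiors.
An \emph{$h$-move} is a continuous motion through valid configurations during which all but at most $h$ robots stay in place.
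A \emph{move} is a $1$-move.
It is \emph{straight} if the robot follows a line segment.
Unless we say otherwise, input coordinates and radii are rational.

We consider two variants of sequential motion planning (SMP), named as in~\cite{SH,Brocken}, and the separation problem.
\begin{description}
\item[Multi-to-multi SMP] Given a domain and valid configurations $S$ and $T$, decide whether finitely many moves lead from $S$ to $T$.
\item[Multi-to-single SMP] Given a domain, a valid configuration $S$, and a target point, decide whether finitely many moves bring some robot to that point.
\item[Separation] Given simple polygons with disjoint interiors in the empty plane, decide whether finitely many straight moves can take them arbitrarily far from one another.
\end{description}
Our results hold for both labeled and unlabeled robots.

\subsection{Gated networks}
A \emph{gated network} consists of finitely many Boolean variables and a finite plane directed graph $G$ without loops.
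Every vertex is a leaf, a \emph{split} (one incoming and two outgoing edges), or a \emph{merge} (two incoming edges and one outgoing edge).
Every vertex has a \emph{range}, either $[0,\infty]$ or $\{0\}$.
Every edge $uv$ has an \emph{offset} $o(uv)\in\{-1,0,1\}$ and a \emph{guard}, which is a set of literals of distinct variables.
Edges with a nonempty guard must be incident to the outer face.

A \emph{state} $(\beta,x)$ consists of a truth assignment $\beta$ and a value $x(v)$ in the range of each vertex $v$.
An edge is \emph{active} if all literals of its guard are true.
The state is \emph{valid} if
\[
x(u)+o(uv)\le x(v)\qquad\text{for every active edge }uv,
\]
where $\infty+o=\infty$.
There are two kinds of steps between valid states.
A \emph{flip} changes one Boolean variable.
A \emph{shift} changes $x$ on a set of vertices that contains no directed cycle of active edges.

\begin{lemma}\label{lem:serial}
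Every shift can be replaced by finitely many shifts that change one value each.
This holds for any loopless directed graph, ranges, and offsets.
\end{lemma}
\begin{proof}
Let the shift lead from $x$ to $x'$.
The pointwise maximum of $x$ and $x'$ is valid.
Starting from $x$, raise the changed vertices to this maximum in reverse topological order with respect to the active edges.
The head of an active edge has its final value before the tail is raised, so all intermediate states are valid.
Do the same from $x'$, and reverse the second sequence.
\end{proof}

We use the following standard fact~\cite{Minsky}.
There is a deterministic counter machine $M$ such that the set $\Halt$ of inputs $n\in\mathbb N$ on which it halts is undecidable.
It starts in state $q_s$ with counters $(n,0,\dots,0)$, and it clears its counters before it halts in state $q_f$.
Every state $p\ne q_f$ has one instruction, either ``increment counter $k$ and go to $p'$'' or ``if counter $k$ is zero go to $p''$, otherwise decrement it and go to $p'$'', where $p',p''\ne p$.

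\begin{theorem}\label{thm:network}
There are a gated network $\N$ with a variable $q_f$, a valid state $s^*$ in which $q_f$ is true, and a computable sequence of valid states $s_n$, all with values in $\mathbb N\cup\{\infty\}$, with the following properties.
If $n\in\Halt$, then $s^*$ is reachable from $s_n$.
If $n\notin\Halt$, then $q_f$ is false in every state reachable from $s_n$.
\end{theorem}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,scale=.95]
\node (a0) at (-2,2) {$a_0$};   \node (b1) at (2,2) {$b_1$};
\node (a2) at (2,-2) {$a_2$};   \node (b3) at (-2,-2) {$b_3$};
\node (b0) at (-.8,.8) {$b_0$}; \node (a1) at (.8,.8) {$a_1$};
\node (b2) at (.8,-.8) {$b_2$}; \node (a3) at (-.8,-.8) {$a_3$};
\node (f) at (0,2) {$f$};       \node (g) at (0,3.1) {$g$};
\foreach \u/\v in {a0/b0,a1/b1,a2/b2,a3/b3,b0/a1,b0/a3,b2/a3} \draw[->] (\u)--(\v);
\draw[->] (b2)--node[right]{\small$-1$}(a1);
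\foreach \u/\v in {b1/f,f/a0,b3/a0,b3/a2,f/g} \draw[->,dashed] (\u)--(\v);
\draw[->,dashed] (b1)--node[right]{\small$+1$}(a2);
\end{tikzpicture}
\caption{A counter. Rings $0,1,2,3$ bound the top, right, bottom, and left faces. Only the dashed edges have guards.}
\label{fig:counter}
\end{figure}

\begin{proof}
\emph{The control.}
We build an undirected graph $H$ on the states of $M$ and some new nodes.
For an increment from $p$ to $p'$ add a path $p,q_1,q_2,q_3,p'$, and for a decrement add a path $p',q_1,q_2,q_3,p$.
The counter concerned has \emph{phase} $j$ at the new node $q_j$.
In all other cases the phase of a counter at a node is $0$.
For a zero branch add a path $p,q,p''$, and say that the new node $q$ \emph{tests} the counter concerned.

The Boolean variables are the nodes of $H$, and we identify an assignment with its set of true variables.
An assignment is \emph{legal} if it is a single node or a pair of adjacent nodes.
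For each illegal assignment, $G$ has an isolated edge with offset $1$ between two vertices of range $\{0\}$, guarded so that it is active under this assignment only.
Hence valid states have legal assignments.
To \emph{enable} an edge at a set $X$ of nodes means to give it the guard $\{\neg q:q\notin X\}$.
It is then active exactly when all true nodes lie in $X$.

\emph{The counters.}
For each counter, $G$ has a copy of the graph in Figure~\ref{fig:counter}.
It is a cube with edges $a_jb_j$ and $b_ja_{j\pm1}$, with indices modulo $4$.
The edges leaving $b_1$ and $b_3$ are the \emph{outer} edges.
We set $o(b_1a_2)=1$ and $o(b_2a_1)=-1$, and all other offsets are $0$.
\emph{Ring $j$} is the directed cycle $a_jb_ja_{j+1}b_{j+1}$.
It contains one outer edge, which we enable at the nodes where the counter has phase $j$ or $j+1$.
The outer edge of ring $0$ is subdivided by a vertex $f$, and both halves keep its guard.
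An edge $fg$ is enabled at the nodes that test the counter.
The range of $g$ is $\{0\}$, and the other vertices have range $[0,\infty]$.

Call a ring \emph{locked} if its outer edge is active.
The offsets around a ring sum to zero, so all inequalities of a locked ring are equalities.
In particular, if ring $j$ is locked, then
\begin{equation}\label{eq:ring}
x(a_{j+1})=x(a_j)+1\ \text{ for }j=1,\qquad x(a_{j+1})=x(a_j)\ \text{ for }j\ne1 .
\end{equation}
A shift leaves at least one value of a locked ring unchanged, and therefore all of them.
If only $q$ is true and the counter has phase $j$ at $q$, then rings $j-1$ and $j$ are locked.
In that case we call $x(a_j)$ the \emph{reading} of the counter.
If two adjacent nodes with phases $j$ and $j+1$ are true, then ring $j$ is locked.
If both have phase $j$, then rings $j-1$ and $j$ are locked.

\emph{The simulation.}
Let $\hat H$ be the graph of pairs $(q,c)$, where $q$ is a node and $c$ is a vector of natural numbers with $c_k\ge1$ if counter $k$ has phase $2$ at $q$, and $c_k=0$ if $q$ tests counter $k$.
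Pairs $(q,c)$ and $(q',c')$ are adjacent if $qq'$ is an edge of $H$ and $c=c'$, except that across an edge $q_1q_2$ the counter concerned must be larger by one at $q_2$.
Apart from subdivision vertices and dead ends, $\hat H$ is the undirected configuration graph of $M$.

Consider a sequence of steps that starts with one true node and with natural readings.
Whenever a single node is true, record it together with the readings.
A reading in phase $2$ is at least $1$ because $x(a_1)\ge0$, and a tested reading is $0$ because of the edge $fg$.
By~\eqref{eq:ring} and the observations after it, the recorded pairs form a walk in $\hat H$, possibly with repetitions.

Conversely, we associate a state with each pair $(q,c)$.
Only $q$ is true.
If counter $k$ has phase $j$, put $x(a_j)=c_k$, which determines the values on its two locked rings.
Give $a_{j+2}$ and $b_{j+2}$ the value $0$ if $j$ is even and $\infty$ if $j$ is odd.
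All remaining values are $0$.
This state is valid: the active edges between $\{a_{j+2},b_{j+2}\}$ and the rest leave this set and have offset at most $0$ if $j$ is even, and they enter it if $j$ is odd.
To pass to the state of an adjacent pair $(q',c')$, make $q'$ true, change the values, and make $q$ false.
The middle step is a shift, since the two states agree on all rings that are locked at that moment, and every active cycle contains an outer edge of such a ring.

Let $s_n$ and $s^*$ be the states of $(q_s,(n,0,\dots,0))$ and $(q_f,0)$.
If $n\in\Halt$, the computation of $M$ gives a walk between these pairs.
Conversely, if $q_f$ ever becomes true, then the last recorded pair before that moment is adjacent to some pair $(q_f,c)$.
As in Post's argument~\cite{Post}, determinism implies that of two consecutive configurations of $M$, either both or neither lead to halting.
Hence $n\in\Halt$.
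\end{proof}

\section{From gated networks to SMP}\label{sec:reduction}

We fix $h\ge1$ and realize the network $\N$ twice, with axis-parallel unit squares and with discs of diameter $1$.
We identify the plane with $\mathbb C$ and write $\ip{\cdot}{\cdot}$ for the real inner product.

Take an orthogonal drawing of $G$ on the integer grid, with as many bends as needed.
At a split, the incoming edge continues straight on and to the left.
At a merge, one incoming edge arrives from behind and the other from the right of the outgoing edge.
On each edge mark one point, a \emph{gate}, for every literal of its guard.
We also require each edge to contain a left bend followed by a right bend with no gate between them.
For each variable $q$ choose a point in the outer face, its \emph{switch}.
From the switch draw two orthogonal \emph{control trees}, directed away from it and branching like splits.
The tree of the literal $q$ starts to the east, and that of $\neg q$ starts to the west.
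Each tree stays in the outer face and ends perpendicularly at the gates of its literal.
Control trees may cross one another at right angles.
Finally, we scale the drawing by a large integer.

We will line the drawing with robots.
The robots that hold values along $G$ are called \emph{carriers}, and consecutive carriers form a directed \emph{link}.
They will form a subdivision $\N^*$ of $\N$.
Each vertex of $G$ has one carrier, with the same range.
Each edge becomes a path with more than $h$ inner carriers.
Its links have integer offsets that sum to the offset of the edge, and each literal of the guard is the guard of its own link, at the corresponding gate.
Inner carriers have range $[-R,\infty]$, where $R$ is the sum of the absolute values of all link offsets.
States and steps of $\N^*$ are defined as for $\N$.

\subsection{Gadgets}\label{sec:gadgets}
Every robot has a \emph{rest position}, and $d$ denotes its displacement from there.
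At rest the robots have disjoint interiors, and only designated neighbors touch.
After fixing the rest positions we choose a sufficiently small rational $\delta>0$, and then a sufficiently large integer $L$.
All displacements will be $O(\delta)$, so only neighbors can ever collide.

\subparagraph{Walls.}
A \emph{wall} requires the center of one robot to lie in a closed set $\Omega$.
This set is a half-plane.
For disc robots it may also be a disc, the unit neighborhood of a segment, or the complement of an open disc of radius greater than $1/2$.
It is always a translate by $O(\delta)$ of a fixed set that has the rest position on its boundary, and the outer normal there is the \emph{normal} of the wall.
The wall is \emph{exposed} if, at rest, the robot has an extreme point in the direction of the normal that belongs to no other robot.

Every robot has the four walls $\ip{d}{i^k\nu}\le3\delta$ for $k=0,1,2,3$, where $\nu=1$ for squares and $\nu=(12+5i)/13$ for discs.
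Of two half-plane walls with the same normal we keep only the tighter one.
The \emph{cell} of a robot is the set of positions that satisfy all its walls.

\subparagraph{Control trees.}
We place a robot at each grid point of the control trees, including the switches.
For discs the grid point is the rest position.
For squares, here and along $G$, the grid point $g$ stands for the rest position $(1+\frac23i)g$.
Two squares at grid points that differ by $e\in\{\pm1,\pm i\}$ then share one third of a side perpendicular to $e$, and no other squares touch.

Wherever a tree turns from a direction $e$ to a perpendicular direction $e'$, at a bend or a branching, the robot gets the \emph{turn wall}
\begin{equation}\label{eq:turn}
\ip{d}{e'}\ge\lambda\ip{d}{e}
\end{equation}
with $\lambda=1$.
A robot at a crossing needs no additional wall.
As in~\cite{Abrahamsen}, its two coordinates transmit the two signals.
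We write $z_q$ for the horizontal displacement of the switch of $q$.

\subparagraph{Square carriers.}
We place a carrier at each grid point of the drawing of $G$.
Let $e$ be the direction of the drawing there, taking the incoming direction at a bend and the straight direction at a split or merge.
The \emph{value} $y$ of the carrier is defined by
\[
\ip{d}{e}=-2^{-L-y},
\]
and two walls with normals $\pm e$ restrict it to the range of the carrier.
Each bend, split, and merge gets the turn wall~\eqref{eq:turn} for the one turn that occurs there.
On each edge $uv$ we select one bend, use $\lambda=2^{-o(uv)}$ there, and give the link leaving it the offset $o(uv)$.
Elsewhere $\lambda=1$ and the offsets are $0$.

\subparagraph{Square gates.}
Rotate so that the control tree arrives from below.
The carrier $B$ at the gate is also the last robot of the tree.
Let $C$ be its eastern neighbor.
We raise the rest position of $C$ by $1/3$, so that $B$ and $C$ meet only at a corner.
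Two walls fix the vertical displacement of $C$ at $-\delta/2$.
The link between $B$ and $C$, in whichever direction it runs, is guarded by the literal of the gate.

\subparagraph{Disc carriers.}
A disc carrier is described by a triple $(p;w,\sigma)$, consisting of its rest position $p$, a complex number $w$ with $|w|>1/2$, and a \emph{sense} $\sigma=\pm1$.
Two walls keep it on its \emph{track}
\[
\gamma(t)=p+\frac{2wt}{1-i\sigma t},
\]
which lies on the circle of radius $|w|$ around $p+i\sigma w$.
Its \emph{value} $y$ is defined by $t=-1/(L+2y)$.
We will always have $\ip{w}{\nu}\ne0$, so two walls with normals $\pm\nu$ restrict $y$ to the range of the carrier.

In an unguarded link from $(p;w,\sigma)$ to $(p';w',\sigma')$, the vector $e=p'-p$ has length $1$, and $\ip we$ and $\ip{w'}e$ are positive.
We use four types of such links.
\begin{center}
\begin{tabular}{lllr}
type & senses & tracks & offset\\ \hline
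parallel & $\sigma'=\sigma$ & $w'=w$ & $0$\\
concentric & $\sigma'=\sigma$ & $w'=w+i\sigma e$ & $0$\\
crossed & $\sigma'=\sigma$ & $w=(1-i\sigma)e$, \ $w'=(1+i\sigma)e$ & $-1$\\
reversing & $\sigma'=-\sigma$ & $w=w'=\frac15(2-4i\sigma)e$ & $2$
\end{tabular}
\end{center}
The last two are antiparallelograms, as in Kempe's linkages~\cite{Kempe}, with one bar replaced by a contact between discs.

We describe the disc gadgets for an edge heading east.
They can be rotated by multiples of $90^\circ$ and reflected, and reflection changes all senses.
A leaf is a single carrier with $w=1$.
A \emph{left bend} is
\[
(-1;1,+)\to(0;1+i,+)\to(i;i,+).
\]
A \emph{split} has the vertex carrier $(0;1,+)$ and the two branches
\begin{align*}
(0;1,+)&\to(\tfrac{4-3i}5;1,+),\\
(0;1,+)&\to(\tfrac{4+3i}5;1,+)\to(\tfrac{9+3i}5;1+i,+)\to(\tfrac{9+8i}5;i,+).
\end{align*}
A \emph{merge} is obtained from the split by negating all rest positions and senses and reversing the arrows.
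All links so far are parallel or concentric.
Between consecutive gadgets of different senses we insert a \emph{reverser}
\[
(0;1,+)\to(\tfrac{4+3i}5;\tfrac{2+4i}5,+)\to(\tfrac{1+7i}5;\tfrac{2+4i}5,-)\to(1+2i;1,-)
\]
or its mirror image.
Its links are concentric, reversing, and concentric, so its total offset is $2$.

\subparagraph{Disc gates.}
A gate controlled from below has the carriers $A=(\frac{-4+3i}5;1,-)$ and $C=(\frac{4+3i}5;1,-)$.
They form a guarded link with offset $0$.
They do not touch, but interact through four further discs:
\begin{itemize}
\item $B$ rests at $0$ and has no additional walls.
\item $D$ rests at $-i$, and two walls impose $\Re d=0$.
\item $E$ rests at $-2i$, and a wall keeps its center within distance $1$ of the segment from $-1-i$ to $-i$.
\item $F$ rests at $-1-2i$ and has the wall $\Re d\ge\Im d+\delta/2$.
\end{itemize}
The control tree arrives along the vertical line through $-1$ and stops at $F$.
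The neighboring pairs are $AB$, $BC$, $BD$, $DE$, and $EF$.
Disc $E$ can hold $D$ in place while sliding along an arc centered at $D$, an idea taken from the gadgets of Brocken et al.~\cite{Brocken}.

\subparagraph{Disc connectors.}
We put the gadgets at grid points and join consecutive ones by chains of parallel links.
A connector heading east has $w=1$ and uses the steps $1$, $(4\pm3i)/5$, and $(3\pm4i)/5$.
Sums of two steps include $6/5$ and $(7\pm i)/5$.
Hence every element of $\frac15\mathbb Z[i]$ with bounded imaginary part and large real part is a sum of steps, of which boundedly many differ from $1$.
We put these in the middle of the connector, and omit them if its ends differ by an integer.
Every step advances by more than $1/2$, so only consecutive discs of a connector touch.
The listed coordinates show that no gadget has further contacts, even with straight connectors attached.
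After scaling, all other parts are far from each other.

It remains to correct the offsets.
An edge $uv$ contains some number $r\ge1$ of reversers, so its total offset is $2r>o(uv)$.
Consider a segment in direction $e$ that has no gate and joins two bends of the same sense $\sigma$.
The corner carriers of these bends have $w=(1-i\sigma)e$ and $w=(1+i\sigma)e$.
If we give all carriers between them $w=(1+i\sigma)e$, then the first link is crossed and the others are parallel.
This lowers the total offset by $1$.
To obtain enough such segments, we modify the drawing before scaling it.
We take the gate-free segment between a left and a right bend and insert a small step, turning the bend sequence LR into LLRR.
This creates two suitable segments, does not change $r$, and can be repeated.
Thus the total offset can be made exactly $o(uv)$.

\medskip
This completes both constructions.
Their behavior is described by three lemmas, which we prove in Section~\ref{sec:correctness}.

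\begin{lemma}\label{lem:walls}
There is a domain $P$ in which all positions in the cells are valid and no robot can leave its cell.
It is a large square with one small obstacle, a \emph{peg}, for each wall.
For squares the pegs are disjoint triangles with rational vertices.
For discs they are bounded by segments and circular arcs with algebraic coordinates.
\end{lemma}

An assignment is \emph{compatible} with a configuration if $z_q>-\delta/4$ for every true variable $q$, and $z_q<\delta/4$ for every false one.

\begin{lemma}\label{lem:sound}
Consider a valid configuration with all robots in their cells, and let $y$ be the values of the carriers.
Then $(\beta,y)$ is a valid state of $\N^*$ for every compatible assignment $\beta$.
\end{lemma}

\begin{lemma}\label{lem:complete}
Every valid state of $\N^*$ has a valid \emph{standard configuration} within the cells, in which the carriers have the given values, $z_q=\delta$ for true $q$, and $z_q=-\delta$ for false $q$.
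It is rational and computable if the values lie in $\mathbb Z\cup\{\infty\}$.
If two valid states differ in just one variable or just one value, then finitely many moves connect their standard configurations.
For squares these moves are straight.
\end{lemma}

From these lemmas we derive the main result in Section~\ref{sec:main}.

\begin{theorem}\label{thm:main}
For every $h\ge1$, multi-to-multi and multi-to-single SMP with $h$-moves are undecidable for
\begin{enumerate}
\item[(a)] axis-parallel unit squares in a fixed polygonal domain with holes and with rational vertices;
\item[(b)] congruent discs in a fixed domain bounded by segments and circular arcs with algebraic coordinates.
\end{enumerate}
The number of robots and the target are fixed as well.
The only input is a starting configuration with rational coordinates.
\end{theorem}

\subsection{Correctness of the gadgets}\label{sec:correctness}

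\subparagraph{Correctness of the walls.}
All walls are exposed.
For a disc, this means that no normal points at a neighbor.
Directions to neighbors lie in $\frac15\mathbb Z[i]$, which excludes the normals $i^k\nu$ and the diagonal normals.
The normals of a track are perpendicular to $w$, and the directions to the neighbors of a carrier are not.
Disc $D$ has no horizontal neighbor, and $E$ has none below it.

For a square, every side has an uncovered part, which settles the axis-parallel walls.
A turn wall needs the corner in direction $e-e'$.
For a grid direction $a$, the corner in direction $(1+i)a$ can be touched only by the neighbor in direction $a$.
So a left turn needs the neighbor in direction $-e'$ to be absent, which holds at left bends, splits, and branchings.
A right turn needs the neighbor in direction $e$ to be absent, which holds at right bends and merges.

\begin{proof}[Proof of Lemma~\ref{lem:walls}]
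Let $K$ be a robot centered at the origin.
For each wall choose a point that witnesses that it is exposed, using different points for different walls.
Surround it with a small rational triangle $Q$ that has one vertex strictly beyond the supporting line and two strictly behind it.
The triangles are independent of $\delta$ and pairwise disjoint, and at rest each meets only its own robot.
The peg is the closure of $Q\setminus(\Omega+K)$.

There is a constant $\rho>0$ such that the following holds for small $\delta$ and for every robot within distance $\rho$ of its rest position.
The robot misses the pegs of all other robots.
If its center lies in $\Omega$, it is contained in $\Omega+K$ and does not overlap the peg of that wall.
If its center is outside $\Omega$, it protrudes from $\Omega+K$ at a point close to the chosen one, and so it overlaps the peg.
Thus the valid positions within distance $\rho$ are exactly those of the cell.
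The cell lies within distance $O(\delta)<\rho$, so the robot cannot leave it.
\end{proof}

\subparagraph{Properties of the links.}
Two neighbors in direction $e$ of a control tree, with displacements $d$ and $d'$, have disjoint interiors
\begin{equation}\label{eq:push}
\text{if }\ \ip{d'-d}{e}\ge0,\qquad\text{and only if }\ \ip{d'-d}{e}\ge-O(\delta^2).
\end{equation}
For squares the first condition is also necessary.
For discs both follow from $|e+d'-d|^2=1+2\ip{d'-d}{e}+|d'-d|^2$.
Between carriers we need an exact statement.

\begin{lemma}\label{lem:link}
Consider an unguarded link with offset $o$ whose carriers lie in their cells and have values $y$ and $y'$.
If they do not overlap, then $y+o\le y'$.
The converse holds for discs, and for squares that satisfy their turn walls with equality.
\end{lemma}
\begin{proof}
Two squares linked in direction $e$ do not overlap exactly when $\ip de\le\ip{d'}e$.
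The definition of the values and the turn walls give $-2^{-L-y-o}\le\ip de$ and $\ip{d'}e\le-2^{-L-y'}$, with equality if the turn walls are tight.
This proves the lemma for squares.

For discs, rotate and reflect so that $e=1$ and $\sigma=1$.
Let $t,t'$ be the track parameters, and put $\xi=1/t$ and $\xi'=1/t'$.
The vector between the centers is
\[
\Phi=1+\frac{2w'}{\xi'-i\sigma'}-\frac{2w}{\xi-i}.
\]
Suppose that $y'=y+o$, that is, $\xi'=\xi-2o$.
For a parallel link $\Phi=1$, and for a concentric link $\Phi=(\xi+i)/(\xi-i)$.
For a crossed link $\xi'=\xi+2$, and
\[
\Phi=1+\frac{2+2i}{\xi'-i}-\frac{2-2i}{\xi-i}=\frac{\xi\xi'-1+i(\xi+\xi')}{\xi\xi'-1-i(\xi+\xi')}.
\]
For a reversing link $\xi'=\xi-4$, and
\[
\Phi=1+\frac{4-8i}{5}\cdot\frac{4-2i}{(\xi-i)(\xi'+i)}=\frac{\xi\xi'+1-4i}{\xi\xi'+1+4i}.
\]
In every case $|\Phi|=1$, and this also holds for $t=t'=0$.
The derivative of $|\Phi|^2$ with respect to $t'$ at $t=t'=0$ is $4\ip{w'}{e}>0$.
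So for large $L$ the distance is strictly increasing in $y'$, and $|\Phi|\ge1$ exactly when $y'\ge y+o$.
\end{proof}

\subparagraph{Correctness of the gates.}
We show that a gate enforces its inequality exactly, and then that it can be operated by single moves.

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
By Lemma~\ref{lem:link} it suffices to consider a gate whose literal is true under $\beta$.
The switch is displaced by more than $-\delta/4$ in the direction in which the tree of this literal starts.
By~\eqref{eq:turn} and~\eqref{eq:push}, the last robot of the tree is displaced by at least $-\delta/4-O(\delta^2)>-\delta/3$ in the direction of its branch.

In a square gate, $B$ and $C$ have disjoint interiors exactly when
\begin{equation}\label{eq:sqgate}
\Re d_B\le\Re d_C\quad\text{or}\quad\Im d_B\le-\delta/2 .
\end{equation}
The second option is excluded, and the first is the inequality of the link.

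In a disc gate, the wall of $F$ gives $\Re d_F>\delta/6$, and then $\Re d_E>0$ by~\eqref{eq:push}.
The wall of $E$ now keeps its center within distance $1$ of $-i$.
Disc $D$ cannot be lower than $-i$, for it would then be at distance less than $1$ from $E$.
Consequently the center of $B$ is at distance at least $1$ from $-i$.
Project this center straight down to the unit circle around $-i$.
We get a point $\gamma(t)$ on the track of $(0;1,-)$, with $t=O(\delta)$.
The projection does not decrease the distances to $A$ and $C$, which lie higher.
This track forms parallel links with the tracks of $A$ and $C$.
The proof of Lemma~\ref{lem:link} applies to all sufficiently small parameters, and gives $t_A\le t\le t_C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Place the carriers according to their values, with all turn walls tight.
The tree of a true literal is \emph{advanced}: each of its robots has $\ip de=\delta$ for every direction $e$ in which the tree enters or leaves it.
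The tree of a false literal is \emph{retracted}, with $-\delta$ in place of $\delta$.
The wall of each disc $F$ is tight.
The other discs of a gate are placed as follows, where $\eta=\delta^2/8$ and $\gamma$ is the track of $(0;1,-)$.
\begin{itemize}
\item If the literal is true, the gate is \emph{closed}.
Disc $B$ is at $\gamma(t_A)$, disc $D$ is at $-i$, and $E$ is at a fixed rational point of the lower half of the unit circle around $-i$, with real part in $[3\delta/2,2\delta]$.
\item If the literal is false, the gate is \emph{open}.
Disc $B$ is at $-i\eta$, disc $D$ is at $-i-i\eta$, and $E$ is at $-2i-\delta/2$.
\end{itemize}
All coordinates of displacements that are still undetermined are $0$.

In an open gate, $D$ and $E$ do not overlap because $\delta^2/4+(1-\eta)^2\ge1$.
The point $-i\eta$ is at distance greater than $1$ from the rest positions of $A$ and $C$.
Since $L$ is chosen after $\delta$, a disc within distance $O(1/L)$ of this point misses $A$ and $C$ whatever their values.
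The remaining contacts are covered by the description of the gates, Lemma~\ref{lem:link}, \eqref{eq:push}, and~\eqref{eq:sqgate}.
Thus the configuration is valid.

To change one value, slide its carrier through the intermediate values, all of which give valid states.
If the carrier is disc $A$ of a closed gate, then $B$ has to slide along $\gamma$ as well.
We move $B$ before $A$ if the value increases, and after $A$ otherwise.

Now let a flip make a literal $\ell$ true.
Both states are valid, so the inequalities at all gates of $\ell$ and $\neg\ell$ hold.
In the case of discs we first close the gates of $\ell$.
Move $B$ horizontally until it is below $\gamma(t_A)$, a distance of $O(1/L)$, and then up to $\gamma(t_A)$.
On the way up its distances to $A$ and $C$ decrease, and at the end they are at least $1$ because $t_A\le t_C$.
Then move $D$ up to $-i$, and slide $E$ to the right along the boundary of its wall.
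This boundary stays at distance at least $1$ from $-i$.
Next, for both shapes, advance the robots of the tree of $\ell$ one at a time, from the leaves to the switch.
Then retract the tree of $\neg\ell$ from the switch to the leaves.
At a crossing we change only the coordinate concerned.
These moves are valid by~\eqref{eq:push} and~\eqref{eq:sqgate}.
Finally, open the disc gates of $\neg\ell$ by reversing the closing moves.
\end{proof}

\subsection{Reduction}\label{sec:main}
A \emph{lift} of a valid state of $\N$ is a valid state of $\N^*$ that extends it.
Lifts exist.
Along an active edge, start from the value of the tail and add the link offsets.
Along an inactive edge, choose an inactive link, add offsets from the tail up to this link, and subtract offsets from the head back to it.
All resulting values are at least $-R$.
Let $S_n$ and $T$ be the standard configurations of these lifts of $s_n$ and $s^*$.

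\begin{lemma}\label{lem:red}
If $n\in\Halt$, then finitely many moves lead from $S_n$ to $T$, and for squares they can be straight.
If $n\notin\Halt$, then $z_{q_f}<\delta/4$ throughout every finite sequence of $h$-moves that starts from $S_n$.
\end{lemma}
\begin{proof}
Consider lifts of two states of $\N$ that are equal or differ by a shift.
A directed cycle of active links is a subdivided cycle of active edges, so it contains a vertex of $G$ whose value does not change.
Hence the lifts differ by a shift of $\N^*$.
Next consider two states that differ by a flip.
A variable occurs at most once in each guard, so on each edge one of the two sets of active links contains the other.
Lifting each edge with respect to the larger set gives two lifts that differ by a flip.
The first claim now follows from Theorem~\ref{thm:network} and Lemmas~\ref{lem:serial} and~\ref{lem:complete}.

For the second claim, consider a finite sequence of $h$-moves from $S_n$.
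At every moment some assignment is compatible, and compatibility is an open condition.
By compactness we can cut the moves into finitely many time intervals, each with an assignment that is compatible throughout it.
Together with the values of the vertex carriers, this assignment gives valid states of $\N$ at both ends of the interval, by Lemma~\ref{lem:sound}.
We show that all these states are reachable from $s_n$.

The first of them is $s_n$ itself.
Where two intervals meet, the compatible assignments form a subcube and all give valid states, so we can pass between them by flips.
Within one interval, let $x$ and $x'$ be the values at its two ends, and let $uv$ be an active edge.
One of its more than $h$ inner carriers does not move.
Adding to the value of this carrier the offsets of the subsequent links, we obtain a number $c$ with
\[
\max\{x(u),x'(u)\}+o(uv)\le c\le\min\{x(v),x'(v)\}.
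\]
Thus every mixture of $x$ and $x'$ is valid, and we can change $x$ into $x'$ one vertex at a time.

If $z_{q_f}\ge\delta/4$ at some moment, then $q_f$ is true in the assignment of the corresponding interval.
By Theorem~\ref{thm:network}, $n\in\Halt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The domain and $T$ do not depend on $n$, and $S_n$ is rational and computable.
For multi-to-single SMP, the target point is the position of the switch of $q_f$ in $T$, where $z_{q_f}=\delta$.
Robots stay in their own cells, so no other robot can get there, and labels are irrelevant.
By Lemma~\ref{lem:red}, in both variants the answer for $S_n$ is yes exactly when $n\in\Halt$.
\end{proof}

\subparagraph{Remark.}
Exact contact is essential.
If robots may touch neither each other nor the obstacles, then the set of valid configurations is open.
Every motion can then be cut into short pieces and performed one robot at a time, so the two rules are equivalent.

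\section{From SMP to separation}\label{sec:sep}
We now turn the obstacles into movable pieces that hold each other in place until the machine halts.
We use a classical fact~\cite{GY}: for any direction, finitely many convex polygons with disjoint interiors can be translated to infinity in that direction one at a time.

\begin{theorem}\label{thm:sep}
Separation is undecidable, even for a fixed collection of simple polygons with rational vertices whose rational positions are the only input.
\end{theorem}
\begin{proof}
We start from the construction for squares with $h=1$ and discard the outer boundary of the domain.
The drawing is connected, since every component of $G$ has a gate and the edge of an illegal assignment has a gate for every variable.
Each peg lies in one face of the drawing.
Let $X$ be the switch of $q_f$, and root a spanning tree of the dual graph at the face above $X$.
The \emph{trigger} of the root face is $X$.
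For each other face, the trigger is a robot in the middle of a straight segment between the face and its parent.
We tighten the two lateral walls of each trigger so that it can move only along its segment.
The moves of Lemma~\ref{lem:complete} respect these walls, so Lemma~\ref{lem:red} still holds.

\emph{The pieces.}
In each face we build a chain $Y_1,\dots,Y_m$ of convex polygons that contains all pegs of the face.
Consecutive polygons share a segment, and all other pairs are disjoint.
The ends $Y_1$ and $Y_m$ are small rectangles standing on the side of the trigger, with no peg between them.
From the far side of $Y_1$ a thin strip runs once along the boundary of the face and returns to the far side of $Y_m$.
It is interrupted by each peg, which it enters and leaves through the two sides that do not face the robot.
The strip keeps a positive distance from all positions the robots can take, and we cut it into convex polygons.

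Each end rectangle stands on its trigger wherever the trigger is in its cell, with one exception.
In the root face, $Y_1$ is at the upper left corner of $X$, and its base ends $\delta/2$ to the right of the rest position of that corner.
Thus $X$ blocks it from moving down exactly when $z_{q_f}<\delta/2$.

For $j<m$ choose a rational vector $\tau_j$ that takes $Y_j$ strictly away from the line it shares with $Y_{j+1}$.
If $Y_j$ is a peg, $\tau_j$ must also take it strictly away from the line of the side facing its robot.
This is possible because no two sides of a triangle are parallel.
We let $\tau_1$ and $-\tau_{m-1}$ point perpendicularly at the trigger, and we choose the other vectors so that no two consecutive ones are parallel.
At the middle of each shared segment, we transfer a tiny parallelogram with two sides parallel to $\tau_j$ from $Y_{j+1}$ to $Y_j$.
We call it the \emph{tenon} of $Y_j$, and fix its size below.
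The pieces of the puzzle are the resulting polygons and the squares of $S_n$.

\emph{The case $n\notin\Halt$.}
While $Y_{j+1}$ stands still, $Y_j$ can start to move only in direction $\tau_j$.
While $Y_{j-1}$ stands still, it can start to move only in direction $-\tau_{j-1}$.
So no inner piece of a chain can move.
The end pieces are blocked by the triggers as long as $z_{q_f}<\delta/2$.
By induction on the moves and Lemma~\ref{lem:red}, no piece of a chain ever moves, and the pieces cannot be separated.

\emph{The case $n\in\Halt$.}
Move the squares to $T$.
List the faces with parents before children.
For each face list its trigger, unless it is $X$, followed by $Y_1,\dots,Y_{m-1}$.
The vector of $Y_j$ is $\tau_j$, and the vector of a trigger is the unit normal of its side that faces the parent.
Going through the list, translate the $k$th piece by $\kappa^k$ times its vector, for a small $\kappa>0$.

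First consider the convex polygons without their tenons.
Pairs at positive distance remain so.
This includes $X$ and the piece $Y_1$ of the root face, since $z_{q_f}=\delta$.
A trigger slides parallel to its contacts with the two neighboring squares and with the pegs at its front and back, and these pegs move strictly away from it.
In every other touching pair in which something moves, the piece that moves first goes strictly away from a separating line.
Any later motion of the other piece is smaller by a factor $O(\kappa)$.
Hence no collision occurs for small $\kappa$, and afterwards each $Y_j$ with $j<m$ is at positive distance from all other pieces.

Now choose the tenons much smaller than all these distances.
This choice depends on $T$ but not on $n$.
Each tenon slides out of its socket in direction $\tau_j$ before the socket moves, and it meets nothing else.
At the end the convex hulls of the pieces have disjoint interiors, so the pieces can be separated.
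\end{proof}

\section{Discs in a polygonal domain}\label{sec:pspace}
Our gates lock and unlock a ring.
We show that discs in a polygonal domain cannot do this: a group of discs is either stuck forever or can be pulled slightly apart in a few moves.
We use Canny's theorem~\cite{Canny88,Canny93} that one can decide in \pspace whether two rational points are connected in a semialgebraic set given by a quantifier-free formula with integer polynomials of bounded degree.

\begin{lemma}\label{lem:local}
Fix all discs but one in a polygonal domain.
Let $\F$ be the set of valid positions of the remaining disc, and let $x\in\F$.
\begin{enumerate}
\item[(a)] Every $y\in\F$ close enough to $x$ is joined to $x$ by two segments in $\F$ that stay within distance $|y-x|$ of $x$.
\item[(b)] If $x$ is not isolated in $\F$, then there is an arbitrarily short straight move from $x$ after which the disc touches no other disc.
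\end{enumerate}
\end{lemma}
\begin{proof}
Near $x$, the set $\F$ is the complement of finitely many open convex sets with smooth boundary, namely discs around the other robots and neighborhoods of the edges of the domain.
Only the sets with $x$ on their boundary matter.
Let $y_j\to x$ be a sequence in $\F\setminus\{x\}$, and pass to a subsequence whose directions from $x$ converge to $v$.
Then $\ip{v}{\mu}\ge0$ for the outer normal $\mu$ at $x$ of each of these sets.
By convexity, an initial part of the ray from $x$ in direction $v$ lies in $\F$.
Along the ray the distance to the center of each touching disc strictly increases, which proves~(b).

The sets with $\ip v\mu>0$ miss a cone around the ray.
Take the line of the ray as the horizontal axis.
Near $x$, a set with $\ip v\mu=0$ is the region strictly above the graph of a nonnegative function, or strictly below that of a nonpositive function.
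So for large $j$ the perpendicular from $y_j$ to the ray lies in $\F$.
This rules out a sequence of counterexamples to~(a).
\end{proof}

By~(a) and compactness, every move can be replaced by finitely many straight moves.
The proof also shows that a disc can move exactly when some $v\ne0$ has a nonnegative inner product with all its contact normals.
This can be tested in polynomial time.

Call a set of discs \emph{stuck} if none of them can move even after all other discs are deleted.
Starting from a configuration, repeatedly delete a disc that can move, and let $J$ be the set that remains.
It is stuck and contains every stuck set.
A move leaves the discs of $J$ in place, so they stay stuck.
Since moves are reversible, $J$ and the positions of its discs are the same in all reachable configurations.
Call a configuration \emph{loose} if no disc outside $J$ touches another disc.

\begin{lemma}\label{lem:loose}
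From any valid configuration of $n$ discs in a polygonal domain, at most $n$ straight moves lead to a loose configuration.
\end{lemma}
\begin{proof}
Treat the discs outside $J$ in the order of their deletion.
The discs already treated touch no other disc, so they do not obstruct a short move of the next one.
By Lemma~\ref{lem:local}(b), applied with the treated discs deleted, a short straight move separates the next disc from all others.
\end{proof}

These moves may be too short to write down in polynomial space, so our algorithm does not compute them.

\begin{theorem}\label{thm:pspace}
Multi-to-multi SMP with $1$-moves is in \pspace for discs of arbitrary rational radii in a polygonal domain with rational vertices.
\end{theorem}
\begin{proof}
We can try all admissible matchings of the $n$ discs to the targets, so assume that the discs are labeled.
Call two configurations \emph{equivalent} if finitely many moves connect them.
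Compute $J$ for $S$.
Let $U$ be the set of valid configurations in which the discs of $J$ are placed as in $S$ and no disc outside $J$ touches another disc.
Applying Lemma~\ref{lem:local}(a) to each disc outside $J$ on its own shows that every configuration in $U$ is equivalent to all sufficiently close ones in $U$.
Hence the equivalence class is locally constant on
\[
V=(U\times\{0\})\cup(\{S,T\}\times\{1\}).
\]
Let $W$ be the set of tuples $w=(v,v',p_0,\dots,p_{2n+1})$ such that $v,v'\in V$, the configurations of $v$ and $v'$ are $p_0$ and $p_{2n+1}$, and consecutive $p_j$ are equal or differ by a straight move.
Let $Z$ be the set of triples $(u,w,s)$, with $u$ and $w$ in the ambient spaces of $V$ and $W$ and with $0\le s\le1$, such that
\[
u\in V\ \text{ if }s<1,\qquad w\in W\ \text{ if }s>0,\qquad u\in\{v,v'\}\ \text{ if }0<s<1 .
\]
Membership in the domain can be expressed with a triangulation.
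Each condition on the distance between two segments or points has a quantifier-free description of constant size and degree.
So $Z$ is given by a quantifier-free formula of polynomial size and bounded degree.
We claim that $S$ and $T$ are equivalent if and only if $((S,1),0,0)$ and $((T,1),0,0)$ are connected in $Z$.

Assign to a point of $Z$ the class of $u$ if $s<1$, and the class of $v$ if $s>0$.
These rules agree where both apply, and each is locally constant.
So the class is constant on every component of $Z$, which proves one direction.

Conversely, take a sequence of straight moves from $S$ to $T$.
Applying Lemma~\ref{lem:loose} to each of its configurations gives $u_0,\dots,u_k\in U$.
Any two consecutive members of $(S,1),(u_0,0),\dots,(u_k,0),(T,1)$ are the entries $v,v'$ of some $w\in W$.
Within $Z$, starting at $u=v$ and $s=0$, we move the second coordinate to $w$, raise $s$ to $1$, move $u$ to $v'$, and lower $s$ to $0$.
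We repeat this for all consecutive pairs and then reset the second coordinate to $0$.
This proves the claim, and Canny's theorem completes the proof.
\end{proof}

\section{Conclusion}
We have shown that, for translating robots that may touch, moving one robot at a time is undecidable for unit squares among polygonal obstacles and for congruent discs among circular arcs, while it is in \pspace for discs among polygonal obstacles.
Taking simple polygons apart one at a time is undecidable as well.
Our domains have many holes, and we do not know whether the problem is decidable for unit squares in a simple polygon.
The upper bound relies on the fact that a disc sliding straight past another one loses contact at once.
This raises the question of whether, for a convex semialgebraic robot shape in polygonal domains, the problem is decidable exactly when the shape is strictly convex.

\end{document}
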